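\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{A Sharp $\sqrt{\min\{n,m\}}$ Law for the Worst-Case Peak Input of $n+m$ Hyperbolic
PDEs with Norm-Bounded Couplings, and a Continuum That No Bounded Feedback Stabilizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the effort needed to stabilize $n+m$ linear hyperbolic PDEs can grow with
$N=\min\{n,m\}$. All $m$ leftward components are actuated, there is no reflection at the
actuated boundary, the speeds lie in a fixed positive interval, and the couplings are bounded
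in operator norm. For every $N\geq10$ we construct such a system, and an initial state of norm
one, for which each input that keeps the state bounded has $L^p$ norm at least
$cN^{1/2-1/p}$, $2\leq p\leq\infty$. If $n\geq m$, every exponentially stabilizing bounded
linear feedback for this system has gain of order at least $\sqrt{\log m}$, whatever its
overshoot. The power of $N$ is optimal: for strictly ordered leftward speeds, it is attained
by a backstepping design whose constants do not depend on the gaps between the speeds.

The continuum counterpart of the example is null controllable, but no bounded feedback
stabilizes it exponentially. Hence the theory of Humaloja and Bekiaris-Liberis for
$\infty+m$ systems does not extend to $m=\infty$ under operator norm bounds alone. The
couplings of this continuum are not integral operators. For a related family with integral
in-domain coupling, square integrability of the kernel is the exact threshold for null
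controllability with bounded inputs in the usual time.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Motivation}

Humaloja and Bekiaris-Liberis \cite{HB} stabilize $n$ rightward and $m$ actuated leftward
transport PDEs with gains that are computed for the continuum limit $n\to\infty$. Their
feedback is a bounded operator on the $L^2$ state space, and its size does not grow with $n$.
The number $m$ is fixed, and the limit $m\to\infty$ is left as a problem in
\cite[Sect.~7]{HB}.

The difficulties listed there concern the method: the gaps between the speeds close, and the
discontinuities of the kernels accumulate. We ask whether there is also a difficulty that no
method can avoid. We take the couplings to be bounded in operator norm. This is the scaling
of a network in which every channel interacts with a few others at a strength that does not
depend on the size of the network, as the lanes of a road do.

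\subsection{Literature}

For fixed $n$ and $m$, null controllability in the sum of the two longest transit times goes
back to Russell \cite{Rus}, and finite-time backstepping designs are given in
\cite{HDVK,AD16,CHO}; see also the survey \cite{HO}. Continua with one input are treated in
\cite{AK,HB1}, and continua with finitely many inputs in \cite{HB}.

The closest work is \cite{HB2}, which stabilizes $\infty+\infty$ systems whose couplings are
integral operators with square integrable kernels, under ordering of the actuated speeds and a
condition on the coupling between nearby speeds. That is a bound in Hilbert--Schmidt norm, and
our examples lie outside that class. Multidimensional systems with collinear velocities are
stabilized in \cite{Bel}, where the non-collinear case is left open. A pair with transport in
the ensemble variable is stabilized in \cite{Krs} under a separation of time scales.

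The known obstructions of the kind that we find come from the principal part of the system.
Compact feedback cannot exponentially stabilize an undamped infinite-dimensional oscillator
\cite{Gib}, and strong reflections at both ends exclude delay-robust stabilization
\cite{AAMD}. In a finite system, by contrast, in-domain couplings between different speeds
change the semigroup only by a compact operator \cite{NRL}. We know of no earlier lower bound
on the stabilization effort that grows with the number of components in the present class.

\subsection{Contributions}

We arrange the in-domain couplings so that the signals scattered back from different positions
all return with the same delay relative to the input. Together they act as a reflection at the
actuated boundary, although none is present. The effect resembles an echo in a dispersive
medium \cite{GOM}. It has the following consequences.
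\begin{itemize}
\item For $N=\min\{n,m\}\geq10$, there is a system that requires a peak input of order
$\sqrt N$, with any controller, linear or not. For $n\geq m$, the gains of its exponentially
stabilizing bounded linear feedbacks diverge with $m$, even if no uniform performance is
requested (Theorem~\ref{thm:low}).
\item The order $\sqrt N$ is optimal. A backstepping law attains it for all systems with
strictly ordered actuated speeds, with settling time and overshoot that depend only on the
bounds for the speeds and couplings (Theorem~\ref{thm:up}).
\item There is a null controllable $\infty+\infty$ system that no bounded feedback
exponentially stabilizes (Theorem~\ref{thm:cont}). A variant is a pair of non-collinear
transport equations on a square, with smooth coefficients and pointwise coupling
(Corollary~\ref{cor:planar}).
\item In a family of integral in-domain couplings, bounded inputs achieve Russell's time
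exactly when the kernel is square integrable (Theorem~\ref{thm:int}).
\end{itemize}

Several tools are borrowed. The reduction of hyperbolic systems to integral difference
equations is developed in \cite{AD19}. The gain bound uses a variant of Bode's sensitivity
integral \cite{FL}. The target system follows Auriol and Di~Meglio \cite{AD16} in containing a
coupling that depends on the kernel. Theirs is triangular, whereas the kernel-dependent part
of ours is skew-symmetric, which makes the estimates independent of the dimension. Exchanging
the roles of $t$ and $x$ is classical; see \cite{Rus,HO}.

\subsection{Organization}

Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:up} the matching design.
Section~\ref{sec:cont} treats continua with infinitely many inputs, and
Section~\ref{sec:conc} discusses the scope of the results. The appendix explains our choice of
norm for the kernels.

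\subsection{Notation}

For $n\in\mathbb N$, let $Y=\{1,\ldots,n\}$ with counting measure. For $n=\infty$, let
$Y=[0,1]$ with Lebesgue measure. We set $H=L^2(Y)$ and $E=L^2((0,1);H\times\R^m)$. These are
the state spaces of \cite{HB}, after division of $u$ by $\sqrt n$ when $n$ is finite. We write
$|\cdot|$ for the norms of $H$, of $\R^m$, and of their product. The symbol $\|\cdot\|$ stands
for the norm of the state space or an operator norm, and $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt norm. The Laplace transform is $\hat f(s)=\int_\R e^{-st}f(t)\,dt$. Positive
constants $c,C$ may change from line to line. They are absolute in Section~\ref{sec:low}. In
Section~\ref{sec:up} they depend only on the bound $B$ of Assumption~\ref{ass}.

\section{Lower Bounds for Large-Scale $n+m$ Systems}\label{sec:low}

\subsection{Systems with Norm-Bounded Couplings}

For $m\in\mathbb N$ and $n\in\mathbb N\cup\{\infty\}$, we consider the state $z=(u,v)$ of
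\begin{subequations}\label{eq:sys}
\begin{align}
u_t+\lambda(x,\cdot)u_x&=\Sigma(x)u+W(x)v,& u(t,0)&=Qv(t,0),\\
v_t-\diag(\mu_j(x))v_x&=\Theta(x)u+\Psi(x)v,& v(t,1)&=U(t).
\end{align}
\end{subequations}

\begin{assumption}\label{ass}
The speeds $\lambda,\mu_1,\ldots,\mu_m$ are continuously differentiable, with values in
$[1/B,B]$, and $\mu_1(x)>\cdots>\mu_m(x)$ for all $x\in[0,1]$. The operators
$\Sigma,W,\Theta,\Psi$ are continuous in $x$. Their operator norms, and that of $Q$, are at
most $B$.
\end{assumption}

Every $n+m$ or $\infty+m$ system of \cite{HB} satisfies Assumption~\ref{ass} for some $B$.
Without in-domain couplings, \eqref{eq:sys} is solved along characteristics, and these
couplings are bounded perturbations. Thus every $z_0\in E$ and $U\in L^2_{\rm loc}$ give a
unique solution $z\in C([0,\infty);E)$.

A \emph{bounded feedback} is a law $U=Fz$, where $F$ is a bounded linear operator from the
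state space to the input space. Its closed loop defines a strongly continuous semigroup
\cite[Cor.~5.5.1]{TW}. We call $\|F\|$ the \emph{gain}, and the supremum $M_F$ of the norms of
this semigroup over $t\geq0$ the \emph{overshoot}.

\subsection{The Refocusing System and the Main Result}

Let $N=\min\{n,m\}$, and put
\[
\rho(r)=\max\{0,1-|r|\},\qquad \kappa(x,\eta)=(1-x)(1+\eta)-x .
\]
For $i,j=1,\ldots,N$, consider
\begin{subequations}\label{eq:ex}
\begin{align}
u^j_t+u^j_x&=0,& u^j(t,0)&=v^j(t,0),\\
v^i_t-\mu_iv^i_x&=\sum_{j=1}^N\theta_{ij}(x)u^j,& v^i(t,1)&=U_i(t),
\end{align}
\end{subequations}
where, with $e$ denoting Euler's number,
\begin{equation}\label{eq:par}
\frac1{\mu_i}=\nu_i=1+\frac iN,\qquad
\theta_{ij}(x)=e\,(1+\mu_i)\,\rho\big(j-N\kappa(x,i/N)\big).
\end{equation}

Each row of the matrix $\big(\rho(j-N\kappa(x,i/N))\big)_{ij}$ has at most two nonzero entries
and sum at most $1$. A nonzero entry requires $\kappa>0$, and hence $x<2/3$. Along a column,
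the arguments of $\rho$ are then spaced by $1-x>1/3$. So a column has at most six nonzero
entries and sum at most $1+(1-x)^{-1}\leq4$. Schur's test gives
$\|(\theta_{ij}(x))\|\leq4e<11$.

To view \eqref{eq:ex} as an $n+m$ system, choose orthonormal $Q_1,\ldots,Q_N\in H$, and set
$u^j=\langle u,Q_j\rangle$ and $Qv=\sum_{j\leq N}v^jQ_j$. Take $\lambda=1$ and
$\Sigma=W=\Psi=0$. If $m>N$, leave the remaining components of $v$ uncoupled, with distinct
constant speeds in $[1/3,1/2)$. Assumption~\ref{ass} then holds with $B=11$. The system also
satisfies the assumptions of \cite{HB}.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ such that, whenever $N=\min\{n,m\}\geq10$, this system
has the following properties.
\begin{enumerate}
\item[(a)] There is $z_0\neq0$ such that, for all $p\in[2,\infty]$, every
$U\in L^p((0,\infty);\R^m)$ for which the solution from $z_0$ is bounded in $E$ satisfies
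\[
\|U\|_{L^p}\geq c\,N^{1/2-1/p}\,\|z_0\|.
\]
\item[(b)] Every bounded feedback with finite overshoot satisfies $M_F\|F\|\geq c\sqrt N$.
\item[(c)] If $n\geq m$, every exponentially stabilizing bounded feedback satisfies
$1+\|F\|^2\geq c\log m$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:low}}

Four lemmas precede the proof. The first reduces \eqref{eq:ex} to a scalar equation. The next
two turn the unstable roots of that equation into a test function, and the last one describes
the closed-loop eigenvalues.

\begin{lemma}[Refocusing]\label{lem:ref}
Let \eqref{eq:ex} be at rest, with zero input, for $t\leq-1$. Put $w_i(t)=v^i(t+\nu_i,0)$, and
denote averages over $i=1,\ldots,N$ by a bar. Then, for almost all $t\in\R$,
\begin{equation}\label{eq:ren}
w_i=U_i+a*\bar w,\qquad a(\tau)=eN\rho\big(N(\tau-1)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $u^j(t,x)=w_j(t-x-\nu_j)$. Integration along a characteristic of $v^i$ gives
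\begin{equation}\label{eq:char}
v^i\big(t+(1-x)\nu_i,x\big)
=w_i(t)-\sum_{j=1}^N\int_0^x\nu_i\theta_{ij}(\xi)\,w_j\big(t-\tau_{ij}(\xi)\big)\,d\xi,
\end{equation}
where $\tau_{ij}(x)=\nu_j+x-(1-x)\nu_i$. Since $N(\tau_{ij}(x)-1)=j-N\kappa(x,i/N)$ and
$\tau_{ij}'=1+\nu_i$, definition \eqref{eq:par} says that
\begin{equation}\label{eq:sub}
\nu_i\theta_{ij}(x)=N^{-1}a\big(\tau_{ij}(x)\big)\,\tau_{ij}'(x).
\end{equation}
Moreover, $\tau_{ij}(0)\leq1-1/N$ and $\tau_{ij}(1)\geq2$, so the range of every $\tau_{ij}$
contains the support of $a$. Set $x=1$ in \eqref{eq:char} and substitute
$\tau=\tau_{ij}(\xi)$.
\end{proof}

\begin{lemma}[A chain of unstable roots]\label{lem:roots}
For $N\geq10$ there is a holomorphic function $\sigma$ on $\{|\alpha|<1/20\}$, with
$|\sigma-1|\leq1/2$, such that the numbers
\[
s_k=2\pi\ii k+\sigma(k/N),\qquad k\in\mathcal K=\{k\in\mathbb Z:|k|\leq N/40\},
\]
satisfy $\hat a(s_k)=1$ and $|s_k|\leq N/2$.
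\end{lemma}

\begin{proof}
We have $\hat a(s)=e^{1-s}\hat\rho(s/N)$ and $\hat\rho(\zeta)=\int\rho(r)\cosh(\zeta r)\,dr$.
For $|\zeta|\leq1/2$,
\[
|\hat\rho(\zeta)-1|\leq\cosh\tfrac12-1<0.13,\qquad |\hat\rho'(\zeta)|\leq\sinh\tfrac12<0.53 .
\]
Hence $\log\hat\rho$ is holomorphic on this disc, with modulus at most $1/2$ and derivative at
most $1$ in modulus. If $|\alpha|<1/20$ and $|\sigma-1|\leq1/2$, then
$|2\pi\ii\alpha+\sigma/N|\leq\pi/10+3/20<1/2$. Therefore
\[
\sigma\mapsto1+\log\hat\rho(2\pi\ii\alpha+\sigma/N)
\]
is a contraction of the disc $|\sigma-1|\leq1/2$. Its fixed point $\sigma(\alpha)$ is
holomorphic in $\alpha$, being a uniform limit of holomorphic iterates. The fixed point
equation at $\alpha=k/N$ gives $\hat a(s_k)=1$.
\end{proof}

\begin{lemma}[A concentrated sum of unstable modes]\label{lem:test}
There is a linear combination $\psi$ of the functions $e^{-s_kt}$, $k\in\mathcal K$, such that
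\[
\re\psi\geq cN\ \text{ on }[-1/N,0],\qquad \|\psi\|_{L^1(0,\infty)}\leq C,\qquad
\|\psi\|_{L^\infty(0,\infty)}\leq CN .
\]
\end{lemma}

\begin{proof}
Fix $b\in C_c^\infty(-1/40,1/40)$ with $0\leq b\leq1$ and $b=1$ on $[-1/80,1/80]$, and set
\[
\psi(t)=\sum_kb(k/N)e^{-s_kt}=\sum_kg_t(k/N)e^{-2\pi\ii kt},\qquad
g_t(\alpha)=b(\alpha)e^{-\sigma(\alpha)t}.
\]
For $t\in[-1/N,0]$ we have $|s_kt|\leq1/2$ and $\re(-s_kt)\geq0$. Thus
$\re e^{-s_kt}\geq1/2$, and $\re\psi(t)\geq N/160$.

By Cauchy's estimates, $\sigma'$ and $\sigma''$ are bounded on $[-1/40,1/40]$ independently of
$N$. Since $\re\sigma\geq1/2$, it follows that $|g_t|+|g_t''|\leq Ce^{-t/4}$ for $t\geq0$.
Multiplying the last sum by $(1-e^{-2\pi\ii t})^2$ replaces its coefficients by their second
differences. At most $N$ of these are nonzero, and each is at most $CN^{-2}e^{-t/4}$ in
modulus. Together with the termwise bound, this yields
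\[
|\psi(t)|\leq Ce^{-t/4}\min\Big\{N,\ \frac1{N\operatorname{dist}(t,\mathbb Z)^2}\Big\},
\qquad t\geq0,
\]
which implies both norm estimates.
\end{proof}

\begin{lemma}[Closed-loop characteristic matrix]\label{lem:mat}
Let $n\geq m=N$, let $g=N^{-1/2}(1,\ldots,1)^T$, and let $F$ be an exponentially stabilizing
bounded feedback. There is $\Gamma\in L^2((0,4);\R^{N\times N})$, with
$\|\Gamma^Th\|_{L^2}\leq5\|F\||h|$ for all $h\in\R^N$, such that $I-A(s)$ is invertible for
$\re s\geq0$, where
\[
A(s)=\hat a(s)gg^T+\hat\Gamma(s).
\]
\end{lemma}

\begin{proof}
For $w\in L^2((-4,0);\R^N)$, extended by zero, define the state $\mathcal Zw\in E$ as follows.
Its first component is $\sum_jw_j(-x-\nu_j)Q_j$. Its component $v^i(x)$ is the right-hand side
of \eqref{eq:char} at $t=-(1-x)\nu_i$. Only values of $w$ on $(-4,0)$ enter these formulas.

Let $\tilde w=N^{-1}\sum_j|w_j|$. By \eqref{eq:sub}, the sum in \eqref{eq:char} is at most
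$(a*\tilde w)(t)$ in modulus. Since $\|a\|_{L^1}=e$ and
$N\|\tilde w\|_{L^2}^2\leq\|w\|_{L^2}^2$, we obtain $\|\mathcal Z\|\leq2+e<5$. By the Riesz
representation theorem, $F\mathcal Zw=\int_0^4\Gamma(\tau)w(-\tau)\,d\tau$, where $\Gamma$
has the stated bound.

Now complexify, and take $w(t)=e^{st}h$ with $h\neq0$. The computation in
Lemma~\ref{lem:ref} shows that $e^{st}\mathcal Zw$ is a nonzero solution of \eqref{eq:ex} with
input $e^{st}(I-\hat a(s)gg^T)h$. If $(I-A(s))h=0$, it is a closed-loop solution, and so
$\re s<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parts (a) and (b).} Let $f$ be the indicator function of $(-1/N,0)$. Starting from rest,
apply $U_1=\cdots=U_N=f$ for $t<0$, and let $z_0$ be the state at $t=0$. Nothing has reached
$x=0$ by then. Thus $u_0=0$, each $v_0^i$ with $i\leq N$ is the indicator function of
$(1-\mu_i/N,1)$, and $0<\|z_0\|\leq1$.

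Continue for $t>0$ with an input $U$ as in (a). Since
$\int_{t-1}^t\sum_{j\leq N}v^j(r,0)^2dr\leq\|z(t)\|^2$ is bounded, $\bar w$ has a Laplace
transform for $\re s>0$. Averaging \eqref{eq:ren} over $i$ gives
\[
(1-\hat a(s))\,\hat{\bar w}(s)=\hat f(s)+\int_0^\infty e^{-st}\bar U(t)\,dt .
\]
The left-hand side vanishes at every $s_k$. Hence
\[
\int_{-1/N}^0\psi(t)\,dt=-\int_0^\infty\psi(t)\bar U(t)\,dt .
\]
We use Lemma~\ref{lem:test}, H\"older's inequality, and $|\bar U|\leq N^{-1/2}|U|$ to obtain
$c\leq CN^{1/p}N^{-1/2}\|U\|_{L^p}$. This proves (a). Part (b) is the case $p=\infty$, because
$|Fz(t)|\leq\|F\|M_F\|z_0\|$.

\emph{Part (c).} Put $R=N(1+\|F\|^2)$. Lemma~\ref{lem:mat}, Plancherel's theorem, and
$\|a\|_{L^2}^2\leq CN$ give
\begin{equation}\label{eq:pl}
\int_\R\|A(\ii\omega)\|_{\HS}^2\,d\omega\leq CR,\qquad
\int_\R|\hat\Gamma(\ii\omega)^*g|^2\,d\omega\leq C\|F\|^2 .
\end{equation}
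Let $\Delta=\det(I-A)\,e^{\tr A}$ and $\phi=\log|\Delta|$. The singular values $d_1,\ldots,d_N$
of $I-A$ satisfy $\sum_id_i^2=N-2\re\tr A+\|A\|_{\HS}^2$. Therefore
\begin{equation}\label{eq:sv}
\phi=\sum_{i=1}^N\Big(\log d_i+\frac{1-d_i^2}2\Big)+\frac12\|A\|_{\HS}^2 ,
\end{equation}
and every term of the sum is nonpositive.

On the closed right half-plane, $\Delta$ has no zeros and $A(s)\to0$ as $|s|\to\infty$. The
branch of $\log\Delta$ that vanishes at infinity is $O(\|A\|_{\HS}^2)$ for large $|s|$. The
entries of $A$ are in the Hardy space $H^2$, so $\log\Delta\in H^1$. A function in $H^1$ is
the Poisson integral of its boundary values, and these have integral zero
\cite[Ch.~11]{Dur}. By \eqref{eq:pl} and \eqref{eq:sv},
\[
\int_\R|\phi(\ii\omega)|\,d\omega=2\int_\R\max\{\phi(\ii\omega),0\}\,d\omega\leq CR .
\]
Since $|s_k-1-2\pi\ii k|\leq1/2$, the Poisson kernels of the points $s_k$ have a sum that is
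bounded by an absolute constant. We apply the Poisson formula to $\phi$, to $A$, and to
$g^T\hat\Gamma$, using Jensen's inequality for the last two. With
$\varepsilon_k=|\hat\Gamma(s_k)^*g|$, this gives
\begin{equation}\label{eq:sums}
\sum_{k\in\mathcal K}\big(|\phi(s_k)|+\|A(s_k)\|_{\HS}^2\big)\leq CR,\qquad
\sum_{k\in\mathcal K}\varepsilon_k^2\leq C\|F\|^2 .
\end{equation}

As $\hat a(s_k)=1$, we have $(I-A(s_k))^*g=-\hat\Gamma(s_k)^*g$. So the least singular value of
$I-A(s_k)$ is at most $\varepsilon_k$, and \eqref{eq:sv} yields
\[
\phi(s_k)\leq\log\varepsilon_k+\tfrac12+\tfrac12\|A(s_k)\|_{\HS}^2 .
\]
The number $J$ of elements of $\mathcal K$ lies in $[N/40,N]$. Summing over $k$, and using
\eqref{eq:sums} and the concavity of the logarithm, we find
\[
-CR\leq\frac J2\log\frac{C\|F\|^2}J .
\]
Hence $\log N\leq C(1+\|F\|^2)+\log(C\|F\|^2)\leq C(1+\|F\|^2)$.
\end{proof}

\section{A Backstepping Design That Attains the Lower Bound}\label{sec:up}

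\subsection{Target System and Kernel Equations}

Let \eqref{eq:sys} be any system that satisfies Assumption~\ref{ass}. Put $\ell=1/\lambda$,
$\nu_j=1/\mu_j$, and $P=\diag(\nu_j)$, and write the PDEs as
\begin{equation}\label{eq:side}
z_x=\mathcal Pz_t+\mathcal Cz,\qquad
\mathcal P=\begin{pmatrix}-\ell&0\\0&P\end{pmatrix},\qquad
\mathcal C=\begin{pmatrix}\ell\Sigma&\ell W\\-P\Theta&-P\Psi\end{pmatrix}.
\end{equation}
We seek a kernel $G=[K\ \ L]$, with $G(x,\xi):H\times\R^m\to\R^m$ for $0<\xi<x\leq1$, such that
\begin{equation}\label{eq:beta}
\beta(t,x)=v(t,x)-\int_0^xG(x,\xi)\mathcal P(\xi)z(t,\xi)\,d\xi
\end{equation}
solves the target equation
\begin{equation}\label{eq:target}
\beta_x=P\beta_t+(S-P\Psi)\beta,\qquad S(x)^T=-S(x).
\end{equation}
Let $K_i,\theta_i\in H$ be the rows of $K$ and $\Theta$. The kernel equations are
\begin{subequations}\label{eq:ker}
\begin{gather}
G_x+P(x)G_\xi\mathcal P(\xi)^{-1}=f,\\
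K(x,x)=k(x),\qquad L(x,0)=-K(x,0)Q,\qquad L_{ij}(x,x)=L_{ji}(x,x)\quad(i<j),
\end{gather}
\end{subequations}
with the data
\begin{equation}\label{eq:data}
k_i=\frac{\nu_i\theta_i}{\nu_i+\ell},\qquad
f=(S-P\Psi)(x)\,G-P(x)\,G\,\mathcal C(\xi)\mathcal P(\xi)^{-1}.
\end{equation}
They are closed by the condition $S=S[G]$, where
\[
S[G]_{ij}(x)=(\nu_i-\nu_j)(x)L_{ij}(x,x)\quad(i\neq j),\qquad S[G]_{ii}=0 .
\]
The symmetry condition in \eqref{eq:ker} makes $S[G]$ skew-symmetric. No difference of speeds
appears in a denominator.

\subsection{Feedback Law and Stability Result}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{ass} hold, with $m<\infty$ and $n\leq\infty$. Put $N=\min\{n,m\}$ and
$\vartheta^2=\int_0^1\|\Theta(x)\|_{\HS}^2dx$. The kernel equations have a solution for which
the feedback $Fz=\int_0^1G(1,\xi)\mathcal P(\xi)z(\xi)\,d\xi$ satisfies
\[
\|F\|\leq C\vartheta\leq CB\sqrt N .
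\]
Every closed-loop solution vanishes for $t\geq2B$ and satisfies
\[
\sup_{t\geq0}\|z(t)\|\leq C\|z_0\|,\qquad
\|U\|_{L^p}\leq CN^{1/2-1/p}\|z_0\|\quad(2\leq p\leq\infty).
\]
The constant $C$ depends only on $B$.
\end{theorem}

Thus, for each fixed $B\geq11$, parts (a) and (b) of Theorem~\ref{thm:low} are optimal up to a
constant factor.

\subsection{Proof of Theorem~\ref{thm:up}}

We solve \eqref{eq:ker} first for given data and then with \eqref{eq:data}. Let
$\gamma=1+B^2$, and define
\[
\langle G,\tilde G\rangle_x=\int_0^x\Big(\gamma\sum_i
\big\langle\ell(\xi,\cdot)K_i(x,\xi),\tilde K_i(x,\xi)\big\rangle_H
+\sum_{i,j}\nu_j(\xi)L_{ij}(x,\xi)\tilde L_{ij}(x,\xi)\Big)d\xi .
\]
The associated norm $\|G\|_x$ is equivalent to the $L^2(0,x)$ norm of
$\|G(x,\cdot)\|_{\HS}$, with constants that depend only on $B$. The weights do not depend on
the row index $i$, so
\begin{equation}\label{eq:skew}
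\langle G,SG\rangle_x=0\qquad\text{whenever }S(x)^T=-S(x).
\end{equation}
The $L^2$ norms of $k$ and $S$ below are taken with the Hilbert--Schmidt norm.

\begin{lemma}[The linear kernel problem]\label{lem:lin}
Let $k\in L^2$ and $\int_0^1\|f\|_xdx<\infty$. Then \eqref{eq:ker} has a unique solution along
characteristics, and $G(x,\cdot)$, extended by zero, is continuous in $x$ with values in $L^2$.
For all $x\in[0,1]$,
\begin{align}
\|G\|_x^2&\leq C\|k\|_{L^2}^2+2\int_0^x\langle G,f\rangle_r\,dr,\label{eq:e1}\\
\|S[G]\|_{L^2(0,x)}^2&\leq C\|k\|_{L^2}^2+C\int_0^x\|G\|_r\|f\|_r\,dr,\label{eq:e2}\\
\|G\|_x+\|S[G]\|_{L^2(0,x)}&\leq C\|k\|_{L^2}+C\int_0^x\|f\|_r\,dr.\label{eq:e3}
\end{align}
\end{lemma}

\begin{proof}
An entry in row $i$ is transported by $\partial_x+\nu_i(x)q(\xi)^{-1}\partial_\xi$. Here
$q=-\ell(\cdot,y)$ for $K_i(\cdot,\cdot,y)$, and $q=\nu_j$ for $L_{ij}$. The characteristics
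are the level curves of the label $\int_0^x\nu_i-\int_0^\xi q$. As $x$ increases, they behave
as follows, because $\nu_1<\cdots<\nu_m$.
\begin{itemize}
\item Those of $K_i$ enter through $\xi=x$ and may leave through $\xi=0$.
\item Those of $L_{ij}$ with $i\geq j$ enter through $\xi=0$. If $i>j$, they may leave through
$\xi=x$.
\item Those of $L_{ij}$ with $i<j$ enter through $\xi=0$ or $\xi=x$, and reach $x=1$.
\end{itemize}
In this order, the inflow data of each entry are known, and the entry is obtained by
integrating $f$. With the label in place of $\xi$, Minkowski's inequality shows that the entry
is continuous in $x$ with values in $L^2$, and that its outflow trace is in $L^2$.

Let $X$ be absolutely continuous along the characteristics, with integrable inflow data and
integrable derivative $\dot X$ along them. Fubini's theorem in the same coordinates gives
\begin{equation}\label{eq:tr}
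\frac d{dx}\int_0^xqX\,d\xi=(q-\nu_i)(x)X(x,x)+\nu_i(x)X(x,0)+\int_0^xq\dot X\,d\xi ,
\end{equation}
where the first term on the right is absent if $q=\nu_i$. Write $f=[f^K\ \ f^L]$. For
$X=K_i^2$ and $X=L_{ij}^2$ we obtain
\begin{align}
\frac d{dx}\int_0^x\ell K_i^2\,d\xi+\nu_iK_i(x,0)^2
&=(\ell+\nu_i)k_i^2+2\int_0^x\ell K_if_i^K\,d\xi,\label{eq:eK}\\
\frac d{dx}\int_0^x\nu_jL_{ij}^2\,d\xi+(\nu_i-\nu_j)L_{ij}(x,x)^2
&=\nu_iL_{ij}(x,0)^2+2\int_0^x\nu_jL_{ij}f_{ij}^L\,d\xi.\label{eq:eL}
\end{align}
Integrate \eqref{eq:eK} over $Y$, multiply by $\gamma$, and sum over $i$. Then add
\eqref{eq:eL} for all $i,j$. The terms with $L_{ij}(x,x)$ cancel in pairs. Also,
$\sum_jL_{ij}(x,0)^2\leq B^2|K_i(x,0)|^2$ for each $i$. Therefore
\[
\|G\|_x^2+\int_0^x\sum_i\nu_i(r)|K_i(r,0)|^2\,dr
\leq C\|k\|_{L^2}^2+2\int_0^x\langle G,f\rangle_r\,dr .
\]
This proves \eqref{eq:e1} and bounds the traces at $\xi=0$. Next, sum \eqref{eq:eL} over $i>j$
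only, and use
\[
\|S[G](x)\|_{\HS}^2\leq2B\sum_{i>j}(\nu_i-\nu_j)L_{ij}(x,x)^2 .
\]
This gives \eqref{eq:e2}. Finally, \eqref{eq:e3} follows from \eqref{eq:e1} and \eqref{eq:e2}
by Young's inequality, applied to $\sup_{r\leq x}\|G\|_r$.
\end{proof}

\begin{lemma}[Solution of the kernel equations]\label{lem:non}
Equations \eqref{eq:ker}, \eqref{eq:data} have a solution with $S=S[G]\in L^2$ and
$\sup_x\|G\|_x\leq C\vartheta$.
\end{lemma}

\begin{proof}
Fix a skew-symmetric $S\in L^2$. In \eqref{eq:data} we have $\|k\|_{L^2}\leq\vartheta$ and
$\|f\|_x\leq(C+\|S(x)\|)\|G\|_x$. The factor $C+\|S(x)\|$ is integrable. So, by \eqref{eq:e3},
successive approximations converge to the unique solution $G_S$ of \eqref{eq:ker},
\eqref{eq:data}.

By \eqref{eq:skew}, $\langle G_S,f\rangle_x\leq C\|G_S\|_x^2$. Hence \eqref{eq:e1} and
Gronwall's inequality give $\|G_S\|_x\leq C\vartheta$, independently of $S$. Set
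$\Phi(S)=S[G_S]$. By \eqref{eq:e2},
\[
\|\Phi(S)\|_{L^2}^2\leq C\vartheta^2(1+\|S\|_{L^2}),
\]
so $\Phi$ preserves a sufficiently large closed ball of skew-symmetric functions.

Let $S,S'$ lie in this ball. The difference $G_S-G_{S'}$ solves the problem associated with
$S$, with $k=0$ and the additional source $(S-S')G_{S'}$. By \eqref{eq:e3} and Gronwall's
inequality,
\[
\|\Phi(S)-\Phi(S')\|_{L^2(0,x)}\leq C'\int_0^x\|S-S'\|_{\HS}\,dr,
\]
where $C'$ depends on $B$ and $\vartheta$. Consider the equivalent norm
$\|S\|_*=\sup_xe^{-\omega x}\|S\|_{L^2(0,x)}$. Cutting $(0,x)$, from the right, into intervals
of length at most $1/\omega$ gives
$\int_0^x\|S\|_{\HS}\leq2\omega^{-1/2}e^{\omega x}\|S\|_*$. Thus $\Phi$ is a contraction for
large $\omega$, and its fixed point yields the solution.
\end{proof}

Call a solution of \eqref{eq:sys} \emph{regular} if it is smooth in $t\geq0$ with values in
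the Sobolev space $H^1((0,1);H\times\R^m)$. Averaging $z(t+r)$ against a mollifier in $r>0$
produces regular solutions, by \eqref{eq:side}. These converge to $z$ in $E$, locally uniformly
in $t$, and they inherit the relation $U=0$ or $U=Fz$.

\begin{lemma}[Mapping to the target]\label{lem:map}
For a regular solution, the function \eqref{eq:beta} satisfies \eqref{eq:target}, with
$\beta(t,0)=v(t,0)$ and $\beta(t,1)=U(t)-Fz(t)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:tr} to the product of each entry of $G$ with the corresponding component of
$z(t,\cdot)$, and sum. This gives
\begin{align*}
\frac d{dx}\int_0^xG\mathcal Pz\,d\xi
={}&\big(G(x,x)\mathcal P(x)-P(x)G(x,x)\big)z(t,x)+P(x)G(x,0)z(t,0)\\
&+\int_0^x\big(P(x)Gz_\xi+f\mathcal Pz\big)\,d\xi .
\end{align*}
By the boundary conditions, the first term is $-P\Theta u-Sv$ and the second is zero. By
\eqref{eq:side} and \eqref{eq:data}, the integral is $P(v-\beta)_t+(S-P\Psi)(v-\beta)$.
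Subtracting from $v_x=Pv_t-P\Theta u-P\Psi v$ yields \eqref{eq:target}. The boundary values
are read from \eqref{eq:beta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
The gain bound follows from Lemma~\ref{lem:non}, since $\Theta(x)$ has rank at most $N$. For
the other claims it suffices to consider regular solutions.

We use two energy estimates. The functional
$V=\int_0^1(\langle\ell u,u\rangle+\gamma\langle Pv,v\rangle)dx$ satisfies
\begin{equation}\label{eq:fw}
\dot V+|v(t,0)|^2\leq CV+\gamma|U|^2 .
\end{equation}
Next, let $(\zeta,D)$ be $(z,\mathcal P)$ or $(\beta,P)$. In both cases $\|D\|\leq B$. Since
$S$ is skew-symmetric,
$\big|\partial_x|\zeta|^2-\partial_t\langle D\zeta,\zeta\rangle\big|\leq C|\zeta|^2$. For
affine functions $0\leq t_-(x)\leq t_+(x)$, the integral
$I(x)=\int_{t_-(x)}^{t_+(x)}|\zeta(t,x)|^2dt$ therefore satisfies
\begin{equation}\label{eq:sw}
|I'-\mathcal B|\leq CI,\qquad
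\mathcal B=\langle(D+t_+')\zeta,\zeta\rangle\big|_{t_+}
-\langle(D+t_-')\zeta,\zeta\rangle\big|_{t_-}.
\end{equation}

\emph{Settling time.} In closed loop, $\beta(t,1)=0$. Let $t_1>3B$, and take $\zeta=\beta$,
$t_-=B(1-x)$, $t_+=t_1$. Then $\mathcal B\geq0$ and $I(1)=0$, so $I=0$. Hence $z(t,0)=0$ for
$t\geq B$. Now take $\zeta=z$, $t_-=B+Bx$, $t_+=t_1-Bx$. Then $\mathcal B\leq0$ and $I(0)=0$,
so again $I=0$. As $t_1$ is arbitrary, $z(t)=0$ for $t\geq2B$.

\emph{Norm of the transformation.} The function $\beta_0=\beta(0,\cdot)$ depends only on
$z_0$. We may therefore estimate it along the solution with $U=0$. Take $\zeta=\beta$, $t_-=0$,
$t_+=B(1-x)$. Then $\mathcal B\leq-\langle P\beta_0,\beta_0\rangle$ and $I(1)=0$. By
\eqref{eq:sw} and \eqref{eq:fw},
\begin{equation}\label{eq:b0}
\|\beta_0\|_{L^2}^2\leq CI(0)=C\int_0^B|v(t,0)|^2dt\leq C\|z_0\|^2 .
\end{equation}
By continuity, this holds for every $z_0\in E$.

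\emph{Input and overshoot.} Return to the closed loop, and take $t_-=0$, $t_+=2B$. With
$\zeta=\beta$, estimates \eqref{eq:sw} and \eqref{eq:b0} give
$\int_0^{2B}|v(t,0)|^2dt\leq C\|z_0\|^2$. With $\zeta=z$, estimate \eqref{eq:sw} then gives
$\|U\|_{L^2}^2\leq I(1)\leq C\|z_0\|^2$. The bound on the state follows from \eqref{eq:fw}.
Finally, $|U(t)|\leq\|F\|\|z(t)\|\leq C\sqrt N\|z_0\|$, and interpolation between $p=2$ and
$p=\infty$ completes the proof.
\end{proof}

\section{Continua with Infinitely Many Inputs}\label{sec:cont}

\subsection{The Limit System and Its Lack of Stabilizability}

Let $\mu(\eta)=1/(1+\eta)$. On $E_c=L^2((0,1)^2)^2$, with inputs $U(t)\in L^2(0,1)$, consider
\begin{subequations}\label{eq:cont}
\begin{align}
u_t+u_x&=0,& u(t,0,y)&=v(t,0,y),\\
v_t-\mu(\eta)v_x&=\big(\Theta(x)u(t,x,\cdot)\big)(\eta),& v(t,1,\eta)&=U(t,\eta).
\end{align}
\end{subequations}
The longest transit times are $1$ and $2$, so Russell's time is $3$. The first coupling that
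we study is
\begin{equation}\label{eq:Tc}
(\Theta(x)h)(\eta)=e\,(1+\mu(\eta))\,h(\kappa(x,\eta)),
\end{equation}
where $h$ is extended by zero outside $[0,1]$. System \eqref{eq:ex} results from it by
sampling in $\eta$ and linear interpolation in $y$. This operator vanishes for $x>2/3$, and
$\kappa_\eta\geq1/3$ otherwise. Hence $\|\Theta(x)\|\leq2\sqrt3\,e$, and \eqref{eq:cont} is
well-posed for the same reason as \eqref{eq:sys}.

\begin{theorem}\label{thm:cont}
System \eqref{eq:cont}, \eqref{eq:Tc} has the following properties.
\begin{enumerate}
\item[(a)] Every $z_0\in E_c$ can be steered to zero at time $3$, with
$\|U\|_{L^2}\leq C\|z_0\|$.
\item[(b)] There is $z_0\in E_c$ such that $\limsup_{t\to\infty}e^{-t}\|z(t)\|>0$ whenever
$e^{-\omega t}U\in L^p((0,\infty);L^2(0,1))$ for some $\omega<1$ and $p\in(2,\infty]$.
\item[(c)] Under every bounded feedback, the closed-loop growth bound is at least $1$.
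\end{enumerate}
\end{theorem}

Part (c) does not assume that $F$ is compact. Part (b) also excludes exponential stabilization
by nonlinear or dynamic controllers with $\|U(t)\|\leq C\sup_{r\leq t}\|z(r)\|$. It further
excludes square integrable commands that act through a stable first-order lag, since these
produce bounded inputs.

\begin{corollary}\label{cor:planar}
There are $b,\theta\in C^\infty([0,1]^2)$, with $b(x,0)=b(x,1)=0$, such that the conclusions of
Theorem~\ref{thm:cont} hold for the following system on the unit square:
\begin{align*}
u_t+u_x+b(x,\eta)u_\eta&=0,& u(t,0,\eta)&=v(t,0,\eta),\\
v_t-\mu(\eta)v_x&=\theta(x,\eta)u,& v(t,1,\eta)&=U(t,\eta).
\end{align*}
\end{corollary}

Next, we spread the echo in time. For $0<\alpha<1$, let $a_\alpha(\tau)=(\tau-1)^{\alpha-1}$ on
$(1,3/2)$ and $a_\alpha=0$ elsewhere, and set
\begin{equation}\label{eq:Ta}
(\Theta(x)h)(\eta)=(1+\mu(\eta))\int_0^1a_\alpha\big(1+y-\kappa(x,\eta)\big)h(y)\,dy .
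\end{equation}
This operator vanishes for $x>5/6$ and is uniformly bounded, by Schur's test. For
$1\leq p<\infty$, its kernel belongs to $C([0,1];L^p((0,1)^2))$ exactly when $p(1-\alpha)<1$.
So it has the square integrability required of in-domain couplings in \cite{HB2} exactly when
$\alpha>1/2$.

\begin{theorem}\label{thm:int}
Consider \eqref{eq:cont}, \eqref{eq:Ta}, with inputs in $L^\infty((0,T);L^2(0,1))$. If
$\alpha>1/2$, every initial state can be steered to zero at $T=3$. If $\alpha\leq1/2$, then for
every $T<3+\lfloor1/(2\alpha)\rfloor$ some initial state cannot be steered to zero at time $T$.
\end{theorem}

\subsection{Proofs}

Let $a=e\delta_1$ for \eqref{eq:Tc}, where $\delta_1$ is the unit mass at $1$, and let
$a=a_\alpha$ for \eqref{eq:Ta}. Given a solution, define $w(t,y)$ for $t>-2-y$ by
\begin{equation}\label{eq:wc}
u(t,x,y)=w(t-x-1-y,y),\qquad t\geq0 .
\end{equation}
Thus $w(t,\eta)=v(t+1+\eta,0,\eta)$ for $t>-1-\eta$. Bars now denote integrals over
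$\eta\in(0,1)$.

\begin{lemma}[Refocusing in the continuum]\label{lem:refc}
For almost all $t>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:renc}
w(t,\eta)=U(t,\eta)+(a*\bar w)(t).
\end{equation}
The restriction $\bar w_-$ of $\bar w$ to $(-2,0)$ does not depend on $U$, and
$\|\bar w_-\|_{L^2}\leq C\|z_0\|$. Every $f\in L^2$ supported in $[-1,0]$ equals $\bar w_-$
for some initial state $z_f$. The input $U=-a*\bar w_-$ gives $z(3)=0$.
\end{lemma}

\begin{proof}
Integrate along the characteristic of $v(\cdot,\cdot,\eta)$ that leaves $x=1$ at time $t$. On
it, \eqref{eq:wc} gives $u=w(t-\tau,y)$, with $\tau=1+y-\kappa(x,\eta)$. We also have
$(1+\mu)/\mu=2+\eta=-\kappa_x$. For \eqref{eq:Tc}, the delay is $\tau=1$, and we substitute
$y=\kappa(x,\eta)$, which sweeps an interval containing $[0,1]$. For \eqref{eq:Ta}, we
substitute $\tau$ for $x$ at fixed $y$, and $\tau$ sweeps an interval containing $[1,2]$. Both
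substitutions give \eqref{eq:renc}.

For a solution that starts from rest, \eqref{eq:renc} holds for all real $t$. As $a$ is
supported in $[1,3/2]$, such a $w$ vanishes until the input starts. By linearity, $\bar w_-$
does not depend on $U$. Its bound follows from \eqref{eq:wc} at $t=0,1,2$ with $U=0$. The state
$z_f$ is the one reached from rest by applying $U(t,\eta)=f(t)$ on $(-1,0)$.

If $U=-a*\bar w_-$, then \eqref{eq:renc} gives $w=0$ on $(0,1)$, on $(1,2)$, and so on. Hence
$u(t)=0$ for $t\geq3$ and $v(t,0,\cdot)=0$ for $t>2$. Following the characteristics of $v$
forward to $x=0$ shows that $v(3)=0$.
\end{proof}

For $0<\varepsilon<1/4$, define $f_\varepsilon(-\varepsilon-r)=r^{-1/2}/|\log r|$ for
$0<r<1/2$, and $f_\varepsilon=0$ elsewhere. This function is nonnegative and supported in
$[-1,0]$. It belongs to $L^2$, but to no $L^p$ with $p>2$.

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
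Part (a) follows from Lemma~\ref{lem:refc}. For (b), take $z_0=z_f$ with $f=f_{1/8}$. By
\eqref{eq:renc}, $\bar w(t)=e\bar w(t-1)+\bar U(t)$, and therefore
\[
e^{-k}\bar w(t+k)=f(t)+\sum_{j=1}^ke^{-j}\bar U(t+j),\qquad -1<t<0 .
\]
The sum converges in $L^p(-1,0)$ as $k\to\infty$. Since $f\notin L^p$, the right-hand side has
a nonzero limit in $L^2(-1,0)$. By \eqref{eq:wc}, there is thus $\delta>0$ such that, for large
$k$,
\[
\delta e^{2k}\leq\int_{k-1}^k\bar w(t)^2dt\leq\|z(k+1)\|^2+\|z(k+2)\|^2 .
\]
This proves (b). If a bounded feedback had growth bound less than $1$, then $z$ and $U=Fz$
would both be $O(e^{\omega t})$ for some $\omega<1$. This contradicts (b) with $p=\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:planar}]
Choose $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and multiply \eqref{eq:Tc} by
$\chi(\eta)\chi(\kappa(x,\eta))$. With $\bar w$ redefined as $\int\chi w\,d\eta$, equation
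\eqref{eq:renc} becomes $w=U+e\chi(\eta)\bar w(t-1)$. The preceding proofs apply, once
$\bar U$ is redefined in the same way and the inputs in Lemma~\ref{lem:refc} are multiplied by
$\chi$. So Theorem~\ref{thm:cont} holds for this coupling.

The function $\theta=e(1+\mu)\chi(\eta)\chi(\kappa)$ has compact support in
$(0,2/3)\times(0,1)$. There, $0<\kappa<1$, and $\kappa$ is affine and increasing in $\eta$. We
choose a smooth $\tilde\kappa$ on $[0,1]^2$ that equals $\kappa$ on this support and satisfies
\[
\tilde\kappa_\eta>0,\qquad\tilde\kappa(x,0)=0,\qquad\tilde\kappa(x,1)=1,\qquad
\tilde\kappa(0,\eta)=\eta .
\]
Such a function exists for $x$ near any given point. All the conditions are convex, so a
partition of unity in $x$ gives a global one. Replacing $u$ by $u(t,x,\tilde\kappa(x,\eta))$ is
a boundedly invertible change of state. It gives the stated system, with
$b=-\tilde\kappa_x/\tilde\kappa_\eta$.
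\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
If $\alpha>1/2$, then $a\in L^2$, and the input $-a*\bar w_-$ of Lemma~\ref{lem:refc} is
bounded.

Let $\alpha\leq1/2$, $k=\lfloor1/(2\alpha)\rfloor$, and $T<3+k$. Choose
$\varepsilon\in(0,1/4)$ with $T<3+k-3\varepsilon$, and take $z_0=z_f$ with $f=f_\varepsilon$.
Suppose that a bounded input gives $z(T)=0$, and extend it by zero outside $(0,T)$. By
\eqref{eq:wc}, $w(t,\eta)=0$ for $t>T-2-\eta$. In particular, this holds when
$t>k-2\varepsilon$ and $\eta>1-\varepsilon$. So \eqref{eq:renc} implies
\begin{equation}\label{eq:bd}
|(a*\bar w)(t)|\leq\varepsilon^{-1/2}\|U\|_{L^\infty}\qquad
\text{for almost all }t>k-2\varepsilon .
\end{equation}

On the other hand, $\bar w=f+\bar U+a*\bar w$, and hence
$a*\bar w=\sum_{j\geq1}a^{*j}*(f+\bar U)$. The sum is locally finite, $\bar U$ is bounded, and
$a,f\geq0$. Thus $a*\bar w-a^{*k}*f$ is bounded below on $(0,k)$. For $0<r<1/2$, the value
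$a^{*k}(k+r)$ is a fixed positive multiple of $r^{k\alpha-1}$. Since $k\alpha\leq1/2$,
\[
\int_0^{1/2}\frac{r^{k\alpha-3/2}}{|\log r|}\,dr=\infty .
\]
By Fatou's lemma, $(a^{*k}*f)(t)\to\infty$ as $t\to k-\varepsilon$. This contradicts
\eqref{eq:bd}.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conc}

Under Assumption~\ref{ass} with a fixed $B\geq11$, the input energy, the overshoot, and the
settling time can all be kept independent of the size of the system. The peak input cannot,
and its worst case has exact order $\sqrt{\min\{n,m\}}$. Either family of PDEs may therefore
grow at no cost, as the rightward family does in \cite{HB}, but in the worst case both may
not. By Theorem~\ref{thm:up}, a Hilbert--Schmidt bound on the single coupling $\Theta$
restores a uniform gain.

The lower bounds are worst-case statements. The examples are tuned to refocus, and their
reflection at $x=0$ acts channel by channel. The matrices \eqref{eq:par} have Lipschitz
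constants of order $N$ in $x$, because the partner of each channel moves across the ensemble.
We do not know whether couplings that are equicontinuous in operator norm always allow a
uniform peak input. We also do not know whether the logarithm in Theorem~\ref{thm:low}(c) is
optimal when the overshoot is unrestricted.

\appendix
\section{Continuum Kernels Need Not Be Bounded}

Lemma~\ref{lem:non} bounds the kernels in $L^2$ with respect to $\xi$. For $n=\infty$, a
pointwise bound is not available for couplings that are only square integrable in $y$, even in
the design of \cite{HB}.

Take $m=1$, $\mu_1=1$, $\lambda=1+y$, and let $\theta$ be the only nonzero coupling. Let
$g\in L^2(\R)$ be essentially unbounded and supported in $[1/4,1/2]$, and put
$\theta(x,y)=g(x-(1+y)(1-x))$. This function vanishes for $x>5/6$ and belongs to
$C([0,1];L^2(0,1))$. The kernel equations of \cite{HB} reduce to $L=0$, $K_x=\lambda K_\xi$,
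and $K(x,x,y)=-\theta(x,y)/(2+y)$. Therefore
\[
K(x,\xi,y)=-\frac{g(\xi-(1+y)(1-x))}{2+y},\qquad
\int_0^1K(x,\xi,y)^2\,dy\geq\frac1{9(1-x)}\int_{\xi-2(1-x)}^{\xi-(1-x)}g(r)^2\,dr .
\]
The last expression is continuous for $x<1$. For almost all $\xi$, it tends to $g(\xi)^2/9$ as
$x\to1$. So $\|K(x,\xi,\cdot)\|_{L^2}$ is not essentially bounded. The $L^\infty$ assertion in
Theorem~2 of the arXiv version of \cite{HB} thus needs an additional hypothesis, such as the
pointwise bound on $\theta$ that its proof uses. Stabilizability of these systems is not
affected, by Theorem~\ref{thm:up}.

\begin{thebibliography}{19}

\bibitem{HB} J.-P. Humaloja, N. Bekiaris-Liberis, Backstepping control of continua of linear
hyperbolic PDEs and application to stabilization of large-scale $n+m$ coupled hyperbolic PDE
systems, Automatica 183 (2026) 112647; arXiv:2410.22067.

\bibitem{Rus} D. L. Russell, Controllability and stabilizability theory for linear partial
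differential equations: recent progress and open questions, SIAM Rev. 20 (1978) 639--739.

\bibitem{HDVK} L. Hu, F. Di Meglio, R. Vazquez, M. Krstic, Control of homodirectional and
general heterodirectional linear coupled hyperbolic PDEs, IEEE Trans. Automat. Control 61
(2016) 3301--3314.

\bibitem{AD16} J. Auriol, F. Di Meglio, Minimum time control of heterodirectional linear
coupled hyperbolic PDEs, Automatica 71 (2016) 300--307.

\bibitem{CHO} J.-M. Coron, L. Hu, G. Olive, Finite-time boundary stabilization of general
linear hyperbolic balance laws via Fredholm backstepping transformation, Automatica 84 (2017)
95--100.

\bibitem{HO} L. Hu, G. Olive, Control of 1D first-order linear hyperbolic systems: a brief
survey, arXiv:2610.00139.

\bibitem{AK} V. Alleaume, M. Krstic, Ensembles of hyperbolic PDEs: stabilization by
backstepping, IEEE Trans. Automat. Control 70 (2025) 905--920.

\bibitem{HB1} J.-P. Humaloja, N. Bekiaris-Liberis, Stabilization of a class of large-scale
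systems of linear hyperbolic PDEs via continuum approximation of exact backstepping kernels,
IEEE Trans. Automat. Control 70 (2025) 5957--5972.

\bibitem{HB2} J.-P. Humaloja, N. Bekiaris-Liberis, Micro-macro backstepping control of
large-scale hyperbolic systems, arXiv:2510.12456.

\bibitem{Bel} M. C. Belhadjoudja, Backstepping control of multidimensional coupled first-order
hyperbolic PDEs with collinear velocities, arXiv:2606.10539.

\bibitem{Krs} M. Krstic, Stabilization of a heterodirectional bradytachic (1D, 2D) PDE pair,
arXiv:2609.14941.

\bibitem{Gib} J. S. Gibson, A note on stabilization of infinite dimensional linear oscillators
by compact linear feedback, SIAM J. Control Optim. 18 (1980) 311--316.

\bibitem{AAMD} J. Auriol, U. J. F. Aarsnes, P. Martin, F. Di Meglio, Delay-robust control
design for two heterodirectional linear coupled hyperbolic PDEs, IEEE Trans. Automat. Control
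63 (2018) 3551--3557.

\bibitem{NRL} A. F. Neves, H. de Souza Ribeiro, O. Lopes, On the spectrum of evolution
operators generated by hyperbolic systems, J. Funct. Anal. 67 (1986) 320--344.

\bibitem{GOM} R. W. Gould, T. M. O'Neil, J. H. Malmberg, Plasma wave echo, Phys. Rev. Lett. 19
(1967) 219--222.

\bibitem{AD19} J. Auriol, F. Di Meglio, An explicit mapping from linear first order hyperbolic
PDEs to difference systems, Systems Control Lett. 123 (2019) 144--150.

\bibitem{FL} J. S. Freudenberg, D. P. Looze, Right half plane poles and zeros and design
tradeoffs in feedback systems, IEEE Trans. Automat. Control 30 (1985) 555--565.

\bibitem{TW} M. Tucsnak, G. Weiss, Observation and Control for Operator Semigroups,
Birkh\"auser, 2009.

\bibitem{Dur} P. L. Duren, Theory of $H^p$ Spaces, Academic Press, 1970.

\end{thebibliography}
\end{document}
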